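\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\kl}{kl}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\title{Kernel \textit{k}-Means, One Mean at a Time:\\ Phase Transitions Along the Annealing Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel power $k$-means approaches the kernel $k$-means problem through smoother objectives indexed by a power $s\to-\infty$. In this paper, we ask what the global minimizers of these intermediate objectives look like, and we answer the question for large samples and narrow kernels. They depend on a single parameter $b$, the product of $|s|$, the volume of the kernel and the maximum of the data density. For small $b$, all $k$ centroids coincide. They then leave one at a time, at the distribution-free thresholds $\log\frac{k}{k-1},\log\frac{k-1}{k-2},\dots,\log\frac32$, and each captures a vanishing cluster at the mode. The last two separate at $b=\frac12$ and cut the data along a level set of the density, until one of them also retreats to the mode. At no power are there three clusters of non-vanishing size. The first $k-2$ transitions occur while the fully collapsed configuration is still a strict local minimum. The proofs rest on a sharp Fano-type inequality that does not depend on the number of labels.
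\end{abstract}

\section{Introduction}
Kernel $k$-means looks for non-linear cluster boundaries by running $k$-means after a feature map $\phi:\Real^p\to\mathcal H$ into a Hilbert space \citep{girolami}. To avoid its poor local minima, \citet{paul} extend the power $k$-means method of \citet{xu} to this setting. Given data $\bx_1,\dots,\bx_n$ and centroids $\bTheta=(\btheta_1,\dots,\btheta_k)$, they decrease
\begin{equation}\label{obj}
f_s(\bTheta)=\sum_{i=1}^n M_s\big(\|\phi(\bx_i)-\btheta_1\|^2,\dots,\|\phi(\bx_i)-\btheta_k\|^2\big),
\qquad M_s(\by)=\Big(\frac1k\sum_{j=1}^k y_j^s\Big)^{1/s},
\end{equation}
while lowering $s$. For a fixed kernel, they prove that the global minimizers $\bTheta_{n,s}$ converge to the population kernel $k$-means solution as $n\to\infty$ and $s\to-\infty$. This identifies the end of the path $s\mapsto\bTheta_{n,s}$, but not the solutions it passes through.

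The usual account of such paths comes from deterministic annealing: all centroids start at the grand mean and split apart as they lose local stability \citep{rose,bonnaire}. The objective \eqref{obj} is a reduced form of fuzzy $c$-means, for which the stability threshold of the grand mean was computed by \citet{yu} and extended to kernels by \citet{costa}. These criteria are local, so they do not locate the global minimizer. The closest global result concerns $s=-\infty$. \citet{marin} approximate narrow-kernel $k$-means by a continuous Gini criterion and show that its optimum isolates the mode of the density. One might hope that stopping at a suitable finite power avoids this bias.

In this paper, we determine the phases of the path of global minimizers when the bandwidth shrinks as it would for density estimation. The results hold for every $k\ge2$, every dimension and every uniformly continuous density. The first $k-1$ transitions occur at explicit universal constants. For $k\ge3$ the first of them precedes the local stability threshold, by a factor of about $k/2$. No choice of power removes the density bias.

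After an example and some background, Section~\ref{sec:method} rewrites the objective in terms of soft memberships and introduces its continuum counterpart. Section~\ref{sec:theory} solves the continuum problem and proves the main result, Theorem~\ref{main}. Section~\ref{sec:results} draws consequences for the performance of annealing, and Section~\ref{sec:discussion} discusses their scope.

\paragraph{Motivating Example}
Take any Gaussian mixture, with density $\rho$ and maximum $\rho_*$. Fit $k=4$ centroids using the kernel $\exp\{-\|\bx-\by\|^2/2\sigma^2\}$, and put $b=|s|(2\pi\sigma^2)^{p/2}\rho_*$. As $n\to\infty$ and $\sigma\to0$, Theorem~\ref{main} gives the following picture, in which only $\gamma_1$ depends on $\rho$.
\begin{center}
\begin{tabular}{ccl}
\hline
Range of $b$ & Vanishing clusters at the mode & Remaining centroids\\
\hline
$(0,\log\frac43)$ & 0 & all four equal\\
$(\log\frac43,\log\frac32)$ & 1 & all three equal\\
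$(\log\frac32,\frac12)$ & 2 & both equal\\
$(\frac12,\gamma_1)$ & 2 & divide the data along a level set of $\rho$\\
$(\gamma_1,\infty)$ & 3 & one centroid takes almost all points\\
\hline
\end{tabular}
\end{center}
This is so even if the mixture has four well-separated components. The constants have a simple interpretation. In units of $n/|s|$, a small cluster at the mode lowers \eqref{obj} by $b$, and taking its centroid from a stack of $r$ equal ones costs $\log\frac r{r-1}$. The work lies in showing that no other configuration does better.

\subsection{Background}
\paragraph{Power means}
For $s<0$, the function $M_s$ is concave and increasing in each argument, with $M_s(\by)=0$ if some $y_j=0$. It is nondecreasing in $s$, and $\min_j y_j\le M_s(\by)\le k^{1/|s|}\min_j y_j$. Projecting an outside centroid onto the convex hull of the $\phi(\bx_i)$ strictly shortens its distance to each of them. Hence minimizers of \eqref{obj} exist, and they all lie in this hull when there are more than $k$ distinct feature vectors; compare Theorem 1 of \citet{paul}.

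\paragraph{Binary entropy}
Let $H$ denote entropy in nats, and put
\[
h(y)=H(y,1-y),\qquad g(c)=\max_{0\le y\le1}\{h(y)-cy(1-y)\},\qquad
\ell(y)=\frac{\log((1-y)/y)}{1-2y}.
\]
The function $\ell$ decreases from $\infty$ to $2$ on $(0,\frac12]$, and the expression maximized in $g$ has derivative $(1-2y)(\ell(y)-c)$. Its maximizers are therefore $y_c$ and $1-y_c$, where $y_c=\frac12$ for $c\le2$, and $y_c<\frac12$ solves $\ell(y_c)=c$ for $c>2$. In particular $g>0$, and $g(c)=\log2-c/4$ for $c\le2$.

\begin{lem}\label{lem:g}
For $c\ge2$, we have $g(c)\le y_c(1-y_c)$, and $e^cg(c)$ is nonincreasing. Moreover, $g(c)\le(\log2-\frac12)e^{2-c}$ for $c\ge2$, and $g(c)\le1.14\,e^{-c}$ for $c\ge3.3$.
\end{lem}

\paragraph{A sub-Gaussian bound}
The inequality of \citet{kearns}, proved in \citet{berend}, states that a Bernoulli variable $Z$ with mean $t$ satisfies $\log\E e^{x(Z-t)}\le x^2/(4\ell(t))$ for all real $x$. Put $\beta(t)=t(1-t)\ell(t)$. For $t=1/(1+e^x)$ we have $\beta(t)=x/(2\sinh x)$, so $\beta$ increases on $(0,\frac12]$ to $\beta(\frac12)=\frac12$.

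\begin{lem}\label{lem:ks}
Let $\pi$ be a probability vector of length $r\ge2$ with smallest entry $t>0$. For every $z\in\Real^r$ and every probability vector $u$,
\[
\log\E_\pi e^z\le\E_\pi z+\frac{\Var_\pi z}{4\beta(t)},\qquad
\sum_j u_j\log\frac{u_j}{\pi_j}\ge\beta(t)\sum_j\frac{(u_j-\pi_j)^2}{\pi_j}.
\]
\end{lem}
Both lemmas are proved in Appendix~\ref{app:a}. Up to normalization, $\beta(1/r)$ is the critical point of the mean-field Potts model \citep{ellis}. Our thresholds come earlier:
\begin{equation}\label{potts}
\beta(1/r)=\frac{(r-1)\log(r-1)}{r(r-2)}>\log\frac r{r-1},\qquad r\ge3.
\end{equation}
For $r=3$ this reads $0.462\ldots>0.405\ldots$, and for $r\ge4$ the number $1/(r-1)$ lies between the two sides.

\section{Power \textit{k}-Means with a Narrow Kernel}\label{sec:method}
Suppose that $\|\phi\|\equiv1$ and $K(i,i')=\langle\phi(\bx_i),\phi(\bx_{i'})\rangle\ge0$. Write $P_n$ for the sample average, $a=-s>0$, and $D_j(\bx)=\|\phi(\bx)-\btheta_j\|^2$. The \emph{collapsed} configuration $\bar\bTheta$ places every centroid at $\bar\phi=P_n\phi$. Minimizing \eqref{obj} amounts to maximizing the first of the two quantities
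\[
\Gamma_n(\bTheta)=\frac an\big\{f_s(\bar\bTheta)-f_s(\bTheta)\big\}+\log k,\qquad
\tilde\Gamma_n(\bTheta)=aP_n\|\phi-\bar\phi\|^2+P_n\log\sum_je^{-aD_j}.
\]
The second is the criterion of deterministic annealing. The next lemma, also proved in Appendix~\ref{app:a}, compares them.

\begin{lem}\label{lem:soft}
There is a constant $C_k$ such that, for $a\ge2$ and centroids in the convex hull of the $\phi(\bx_i)$,
\[
|\Gamma_n(\bTheta)-\tilde\Gamma_n(\bTheta)|\le C_k\big(P_n|\min_jD_j-1|+1/a\big).
\]
\end{lem}

A \emph{membership} $u$ assigns a probability vector in $\Real^k$ to each point. Its masses $\pi_j=P_nu_j$ are assumed positive, and its means are $\bm_j=P_n[u_j\phi]/\pi_j$. The Gibbs variational principle states that $\log\sum_je^{z_j}\ge H(u)+\sum_ju_jz_j$. Combined with the decomposition of variance into within-group and between-group parts, it gives
\begin{equation}\label{gibbs}
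\tilde\Gamma_n(\bTheta)\ge G_n(u)-a\sum_j\pi_j\|\btheta_j-\bm_j\|^2,\qquad
G_n(u):=P_nH(u)+a\sum_j\frac{\|P_n[(u_j-\pi_j)\phi]\|^2}{\pi_j}.
\end{equation}
Equality holds for the \emph{Gibbs membership} $u_j\propto e^{-aD_j}$.

For a scale $\lambda_n>0$, let $\hat q(\bx_i)=(n\lambda_n)^{-1}\sum_{i'}K(i,i')$, which is a rescaled density estimate. Every real function $w$ satisfies
\begin{equation}\label{quad}
\|P_n[w\phi]\|^2=\lambda_nP_n[\hat qw^2]-\frac1{2n^2}\sum_{i,i'}K(i,i')\big(w(\bx_i)-w(\bx_{i'})\big)^2\le\lambda_nP_n[\hat qw^2].
\end{equation}

\subsection{Extension to the continuum}
The double sum in \eqref{quad} is negligible for a narrow kernel and a smooth $w$, which suggests the following problem. A \emph{state with $r$ labels} is a random pair $(Q,U)$, where $Q\in[0,1]$ and $U$ is a probability vector in $\Real^r$ with all $\pi_j=\E U_j>0$. Define
\[
\chi=\sum_j\frac{(U_j-\pi_j)^2}{\pi_j}=\sum_j\frac{U_j^2}{\pi_j}-1,\qquad
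d=\sum_j\frac{U_j(1-U_j)}{\pi_j}.
\]
Their sum $d+\chi=\sum_jU_j/\pi_j-1$ has mean $r-1$. The \emph{value} of the state is
\begin{equation}\label{J}
J_b(Q,U)=\E[H(U)+bQ\chi]-b(r-1)=\E H(U)-b\mathcal D,\qquad \mathcal D:=\E[d+(1-Q)\chi].
\end{equation}
We also set $J_\infty=-\mathcal D$. A state with one label has value $0$. Without the entropy term, \eqref{J} is a soft form of the Gini criterion studied by \citet{breiman} and \citet{marin}.

\section{Theoretical properties}\label{sec:theory}
We first solve the continuum problem in two theorems, whose proofs are in Appendix~\ref{app:b}, and then transfer the solution to the sample. The first theorem holds for any law of $Q$.

\begin{thm}\label{fano}
(Entropy Inequality) Every state, with any number of labels, satisfies
\[
J_b\le\Phi(b):=\begin{cases}\max_{r\ge2}\{\log r-b(r-1)\},&0<b\le\frac12,\\ g(4b),&b\ge\frac12,\end{cases}
\]
where $r$ ranges over integers. The bound is attained for every $b$. If a state with at least three labels attains it at $b=\log\frac j{j-1}$ for an integer $j\ge3$, then $U$ is almost surely the uniform vector.
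\end{thm}

To see the analogy with Fano's inequality, let $U$ be the posterior law of a label $L$ given an observation, and draw $\hat L$ from $U$. Then $\E H(U)$ is the conditional entropy and $\E d=\sum_j\Pr(\hat L\ne j\mid L=j)$. If these error probabilities sum to at most an integer $r-1\ge1$, the conditional entropy is at most $\log r$, however many values $L$ takes.

From now on, $k\ge2$ is fixed and the data are independent copies of a vector $X$ with density $\rho$. We use the following conditions.
\begin{enumerate}
\item[A1.] The density $\rho$ is uniformly continuous. Its maximum is denoted by $\rho_*$.
\item[A2.] The kernel is $\kappa((\bx-\by)/\sigma_n)$, where $\kappa$ is continuous, even, nonnegative, positive semi-definite and integrable, with $\kappa(0)=1$ and $\kappa(\bz)=o(\|\bz\|^{-p})$. Also $\sigma_n\to0$ and $n\sigma_n^p/\log n\to\infty$.
\item[A3.] The law of $\rho(X)$ has no atoms.
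\end{enumerate}
Condition A2 covers the Gaussian and Laplace kernels at the usual bandwidths for uniformly consistent density estimation. Condition A3 holds for every real-analytic density, and is needed only for the statements about level sets. Put
\[
q=\rho/\rho_*,\qquad \lambda_n=\rho_*\sigma_n^p\int\kappa .
\]
By continuity, $q(X)$ falls in each open subinterval of $(0,1)$ with positive probability. Call a state \emph{admissible} if it has at most $k$ labels and $Q$ has the law of $q(X)$. Let $V(b)$ be the supremum of $J_b$ over admissible states, and call those attaining it \emph{optimal}. The thresholds are
\[
\gamma_{k+1}=0,\qquad \gamma_r=\log\frac r{r-1}\quad(3\le r\le k),\qquad \gamma_2=\frac12,\qquad
\gamma_1=\sup\frac{\E H(U)}{\mathcal D},
\]
where the supremum is over admissible states with two labels. Thus $\gamma_1$ depends on neither $k$ nor $\kappa$. For $0<b<\frac12$, an integer $r$ maximizes $\log r-br$ over $\{2,\dots,k\}$ exactly when $\gamma_{r+1}\le b\le\gamma_r$.

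\begin{thm}\label{states}
(Optimal States) Under A1, we have $\log2\le\gamma_1\le\frac12+\{1-\E q(X)\}^{-1}$, and the following hold.
\begin{enumerate}
\item[(a)] If $0<b<\frac12$, the optimal states are those with $U\equiv(\frac1r,\dots,\frac1r)$, where $2\le r\le k$ and $\gamma_{r+1}\le b\le\gamma_r$.
\item[(b)] If $\frac12\le b\le\infty$, every optimal state has at most two labels. It has two if $b<\gamma_1$, and one if $b>\gamma_1$.
\item[(c)] If $\frac12<b<\gamma_1$ and A3 holds, every optimal state can be labelled so that $\sign(U_1-\frac12)=\sign(Q-\tau)$ almost surely, for some $\tau$ with $0<\Pr(Q>\tau)<1$.
\end{enumerate}
\end{thm}

The randomness of the sample enters through just two facts. Almost surely, $P_n$ converges weakly to the law of $X$, and
\begin{equation}\label{kde}
\delta_n:=\max_{i\le n}|\hat q(\bx_i)-q(\bx_i)|\to0.
\end{equation}
To verify \eqref{kde}, condition on $\bx_i$. The terms $K(i,i')$ with $i'\ne i$ are independent and lie in $[0,1]$. Their variance is at most $\lambda_n$, and by A1 their mean is $\lambda_n(q(\bx_i)+o(1))$ uniformly in $\bx_i$. By Bernstein's inequality, for $\epsilon\le1$ their sum deviates from its mean by more than $\epsilon n\lambda_n$ with probability at most $2e^{-\epsilon^2n\lambda_n/3}$. The diagonal term contributes $1/(n\lambda_n)\to0$ to $\hat q$. A union bound and the Borel--Cantelli lemma give \eqref{kde}.

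We work on this event throughout, so the powers $s_n$ below may depend on the data. By \eqref{quad} and duality,
\begin{equation}\label{op}
P_n\langle\phi,\bv\rangle^2\le(1+\delta_n)\lambda_n\|\bv\|^2\qquad(\bv\in\mathcal H).
\end{equation}
By \eqref{kde}, only $o(n)$ points share any feature vector, so minimizers eventually lie in the convex hull.

Let $\mathcal C_j$ be the set of data points whose nearest centroid is $\btheta_j$. Ties are broken by a fixed order, so equal centroids produce a single cluster. Along a sequence of configurations, call $\btheta_j$ \emph{modal} if eventually it differs from all other centroids and $\mathcal C_j\ne\emptyset$, while
\[
\frac{|\mathcal C_j|}n\to0,\qquad \frac1{|\mathcal C_j|}\sum_{\bx\in\mathcal C_j}\rho(\bx)\to\rho_*.
\]

\begin{lem}\label{limit}
(Continuum Limit) Assume A1 and A2, and let $|s_n|\lambda_n\to b\in(0,\infty]$. Let $\bTheta_n$ minimize $f_{s_n}$, with Gibbs membership $u$, and order the centroids by decreasing mass. Every subsequence has a further subsequence along which, for some $r\le k$:
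\begin{enumerate}
\item[(i)] the empirical law of $(q,u_1,\dots,u_r)$ converges weakly to that of an optimal state with $r$ labels;
\item[(ii)] the centroids $\btheta_{r+1},\dots,\btheta_k$ are modal;
\item[(iii)] if $b<\infty$, then $a\|\btheta_j-\bm_j\|^2\to0$ for $j\le r$, and $\Gamma_n(\bTheta_n)\to V(b)+b(k-1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Note that $a\to\infty$. Suppose first that $b<\infty$.

\emph{Replacing $\Gamma_n$ by $\tilde\Gamma_n$.} A centroid in the convex hull satisfies $\langle\phi,\btheta_j\rangle\ge0$ on the sample, and $P_n\langle\phi,\btheta_j\rangle\le(1+\delta_n)\lambda_n$. Also
\[
\min_j\|\btheta_j\|^2-2\sum_j\langle\phi,\btheta_j\rangle\le\min_jD_j-1\le\min_j\|\btheta_j\|^2 .
\]
Lemma~\ref{lem:soft} therefore gives $\Gamma_n-\tilde\Gamma_n\to0$ whenever $\min_j\|\btheta_j\|^2=O(\lambda_n)$. This condition holds for $\bTheta_n$ by the left inequality, since $P_n\min_jD_j\le f_{s_n}(\bar\bTheta)/n\le1$. It also holds for the means of any membership, by \eqref{quad} applied to a label of mass at least $1/k$.

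\emph{Lower bound.} For a measurable membership $w$ on $\Real^p$ with $k$ labels, put $G(w)=J_b(q(X),w(X))+b(k-1)$. Fix an admissible state $(Q,U)$ with $r$ labels. Round $U$ to finitely many values and divide $[0,1]$ into short intervals $I$. Since $X$ has no atoms, each set $\{q\in I\}$ can be divided into pieces whose probabilities are those of the events $\{Q\in I,\ U\text{ rounds to a given value}\}$. Hence the law of $(Q,U)$ is a weak limit of laws of pairs $(q(X),w(X))$, and the values converge as well.

Now add $k-r$ labels. Each has membership one on its own ball and zero elsewhere, and these disjoint balls shrink to a maximizer of $\rho$. Each new label contributes $1+o(1)$ to $\E[Q\chi]$, while the other contributions and the entropy change by $o(1)$. Thus
\[
\sup_wG(w)\ge V(b)+b(k-1).
\]
By mollification and dominated convergence, Lipschitz memberships give the same supremum.

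For a fixed Lipschitz $w$, the double sum in \eqref{quad} is $o(n^2\lambda_n)$ for each coordinate of $w$. Indeed, pairs within distance $\epsilon$ contribute $O(\epsilon^2n^2\lambda_n)$, and all other pairs have $K(i,i')=o(\lambda_n)$ uniformly, by A2. So $G_n(w)\to G(w)$. Using the means of $w$ as centroids in \eqref{gibbs}, we obtain
\begin{equation}\label{lower}
\liminf_n\Gamma_n(\bTheta_n)\ge V(b)+b(k-1).
\end{equation}

\emph{Upper bound.} By compactness, pass to a subsequence along which the empirical law of $(q,u)$ converges. Let $r$ be the number of labels with positive limiting mass. These labels form an admissible state $(Q,U)$. Put $\nu_j=P_n[q(u_j-\pi_j)^2]/\pi_j$, which is at most $1$. The equality case of \eqref{gibbs}, with \eqref{quad} and \eqref{kde}, gives
\[
\Gamma_n(\bTheta_n)\le J_b(Q,U)+b(k-1)-b\sum_{j>r}(1-\nu_j)-a\sum_j\pi_j\|\btheta_j-\bm_j\|^2+o(1).
\]
Comparison with \eqref{lower} proves (i) and (iii), and shows that $\nu_j\to1$ for $j>r$.

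\emph{Modal centroids.} Let $j>r$. Since $\pi_j\to0$ and $\nu_j\to1$, we have $P_n[u_j(1-qu_j)]=o(\pi_j)$. Hence both $P_n[u_j(1-u_j)]$ and $P_n[u_j(1-q)]$ are $o(\pi_j)$. The inclusions $\{u_j>\frac12\}\subset\mathcal C_j\subset\{u_j\ge\frac1k\}$ now give
\[
(1-o(1))\pi_j\le P_n(u_j>\tfrac12)\le P_n(\mathcal C_j)\le k\pi_j,\qquad P_n[(1-q)1_{\mathcal C_j}]=o(\pi_j).
\]
A centroid with $u_j>\frac12$ somewhere differs from all the others. This proves (ii).

If $b=\infty$, divide $\Gamma_n$, $\tilde\Gamma_n$ and $G_n$ by $a\lambda_n$. The bounded entropy term disappears, and the same argument proves (i) and (ii) with $J_\infty$.
\end{proof}

\begin{thm}\label{main}
(Phase Diagram) Under A1 and A2, the following holds almost surely. Let $s_n<0$ be any powers with $|s_n|\lambda_n\to b\in[0,\infty]$, and let $\bTheta_n$ be any global minimizers of $f_{s_n}$.
\begin{enumerate}
\item[(a)] If $b<\gamma_k$, then $\bTheta_n=\bar\bTheta$ for all large $n$.
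\item[(b)] If $\gamma_{r+1}<b<\gamma_r$ with $2\le r\le k$, then $r$ centroids are exactly equal for all large $n$, and the other $k-r$ are modal. Moreover,
\[
\frac{|s_n|}n\big\{f_{s_n}(\bar\bTheta)-f_{s_n}(\bTheta_n)\big\}\to b(k-r)-\log\frac kr .
\]
\item[(c)] If $\frac12<b<\gamma_1$, then $k-2$ centroids are modal, and each of the other two clusters holds a fraction of the data bounded away from zero. Under A3, there are levels $\tau_n$ such that these two clusters agree with $\{\rho>\tau_n\}$ and $\{\rho\le\tau_n\}$ on all but $o(n)$ data points.
\item[(d)] If $b>\gamma_1$, then $k-1$ centroids are modal.
\end{enumerate}
\end{thm}
\begin{proof}
For $b>0$, it suffices to prove each assertion along the subsequences supplied by Lemma~\ref{limit}. That lemma and Theorem~\ref{states} give the number of modal centroids in each case and the limit in (b).

In (c), the two surviving labels have positive limiting masses. We check that their clusters do too. In the limiting state, each of $U_1$ and $U_2$ exceeds $\frac12$ with positive probability, as shown without A3 in the proof of Theorem~\ref{states}(c). The portmanteau theorem then gives $\liminf P_n(\mathcal C_j)>0$ for $j=1,2$. Under A3, the limiting law gives full mass to the union of the open sets $\{q>\tau,u_1>\frac12\}$ and $\{q<\tau,u_2>\frac12\}$. The empirical mass of this union therefore tends to one, which proves (c).

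It remains to establish exact equality of centroids. Let $0<b<\frac12$, allowing $b$ to be a threshold. Along the subsequence, $u_j\to1/r$ in $L^2(P_n)$ for $j\le r$, where $b\le\gamma_r$. By \eqref{potts} and $\beta(\frac12)=\frac12$, we have $b<\beta:=\beta(1/r)$. From \eqref{quad} and Lemma~\ref{limit}(iii),
\[
a\|\btheta_j-\bar\phi\|^2\to0\qquad(j\le r).
\]
Since $\|\bar\phi\|^2=O(\lambda_n)$, it follows that $D_1,\dots,D_r$ tend to $1$ uniformly.

At each data point, let $\bar D$, $\Var D$ and $\mu$ be the average, variance and $s_n$-power mean of these $r$ numbers. Lemma~\ref{lem:ks} with $z_j=-a\log D_j$, followed by Taylor's formula, gives
\[
\log\mu\ge\frac1r\sum_{j\le r}\log D_j-\frac a{4\beta}\Var(\log D)
\ge\log\bar D-(1+o(1))\frac a{4\beta}\Var D.
\]
Consequently, uniformly over the sample,
\begin{equation}\label{mu}
\mu\ge\bar D-(1+o(1))\frac a{4\beta}\Var D .
\end{equation}

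The full power mean equals $M_{s_n}(\mu,\dots,\mu,D_{r+1},\dots,D_k)$. It is concave in $\mu$, with derivative
\[
\omega=(k/r)^{1/a}\Big(\sum_{j\le r}D_j^{-a}\Big/\sum_{j\le k}D_j^{-a}\Big)^{1+1/a}\le k^{1/a},
\]
where $\omega=0$ if some $D_j=0$. For $j>r$, we have $a(D_j-D_1)=\log(u_1/u_j)\to\infty$ in $P_n$-probability. Bernoulli's inequality gives $(D_j/D_1)^a\to\infty$ in the same sense, so $\omega\to1$ in $L^2(P_n)$.

Let $P^\omega=\omega P_n/P_n\omega$, so that $P^\omega\le(1+o(1))P_n$. Put
\[
\btheta^\circ=P^\omega\phi,\qquad D^\circ=\|\phi-\btheta^\circ\|^2,\qquad \bv_j=\btheta_j-\btheta^\circ .
\]
By \eqref{quad}, $a\|\btheta^\circ-\bar\phi\|^2\to0$, and hence $a\|\bv_j\|^2\to0$ for $j\le r$. Replace the first $r$ centroids by $\btheta^\circ$. By concavity, the change in $f_{s_n}/n$ is at most $P_n[\omega(D^\circ-\mu)]$. Minimality therefore implies $P^\omega(\mu-D^\circ)\le0$.

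On the other hand, $D_j-D^\circ=\|\bv_j\|^2-2\langle\phi-\btheta^\circ,\bv_j\rangle$. By \eqref{op},
\[
P^\omega(D_j-D^\circ)=\|\bv_j\|^2,\qquad
P^\omega(D_j-D^\circ)^2\le\|\bv_j\|^4+4(1+o(1))\lambda_n\|\bv_j\|^2 .
\]
Using $\Var D\le\frac1r\sum_{j\le r}(D_j-D^\circ)^2$ in \eqref{mu}, we conclude that
\[
0\ge P^\omega(\mu-D^\circ)\ge\Big(1-\frac b\beta-o(1)\Big)\frac1r\sum_{j\le r}\|\bv_j\|^2 .
\]
So $\bv_1=\dots=\bv_r=0$ for large $n$. This proves (b). It also proves (a) for $b>0$, because the best common centroid is $\bar\phi$.

Finally, let $b=0$ and put $s_n'=-\gamma_k/(2\lambda_n)$. Eventually $\bar\bTheta$ is the unique minimizer of $f_{s_n'}$, and $f_{s_n}\ge f_{s_n'}$ with equality at $\bar\bTheta$. This completes (a).
\end{proof}

\section{Consequences for performance}\label{sec:results}
\paragraph{Stopping early}
No rule for selecting the power, even one that uses the data, produces three substantial clusters.

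\begin{cor}\label{cor:two}
Under A1 and A2, almost surely, the fraction of the data outside the two largest clusters tends to zero uniformly over all $s<0$ and all global minimizers of $f_s$.
\end{cor}
\begin{proof}
Otherwise, take a subsequence of counterexamples along which $|s_n|\lambda_n\to b\in[0,\infty]$. If $b<\frac12$, the proof of Theorem~\ref{main} shows that along a further subsequence all non-modal centroids coincide. If $b\ge\frac12$, Lemma~\ref{limit} and Theorem~\ref{states}(b) leave at most two non-modal centroids. Both cases give a contradiction.
\end{proof}

\paragraph{Local and global transitions}
For fixed $n$, expand $f_s/n$ around $\bar\bTheta$ with $\btheta_j=\bar\phi+\bv_j$, and let $\bar\bv$ be the average of the $\bv_j$. The linear term vanishes, and the quadratic term is
\[
\frac1k\sum_j\Big\{\|\bv_j\|^2-2(1+a)P_n\frac{\langle\phi-\bar\phi,\bv_j-\bar\bv\rangle^2}{\|\phi-\bar\phi\|^2}\Big\}.
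\]
This is the form behind the stability criteria of \citet{yu} and \citet{costa}. By \eqref{op}, it is at least $(1-2b-o(1))\frac1k\sum_j\|\bv_j\|^2$. Thus, for $k\ge3$ and $\gamma_k<b<\frac12$, the collapsed configuration is eventually a strict local minimizer that is not global. It remains so through all of the first $k-2$ transitions.

\paragraph{Arbitrary distributions}
Theorem~\ref{fano} also gives a non-asymptotic, global counterpart to the local threshold $a\Lambda=\frac12$ of \citet{rose}.

\begin{cor}
Let $Z$ be a square-integrable random element of a separable Hilbert space, with largest covariance eigenvalue $\Lambda$. If $a>0$ and $a\Lambda\le\gamma_k$, then $\btheta_1=\dots=\btheta_k=\E Z$ is a global maximizer of $\E\log\sum_je^{-a\|Z-\btheta_j\|^2}$. No larger constant than $\gamma_k$ has this property.
\end{cor}
\begin{proof}
Use the equality case of \eqref{gibbs}, with $Z$ in place of $\phi$ and $\E$ in place of $P_n$. Since $\|\E[(u_j-\pi_j)Z]\|^2\le\Lambda\Var u_j$, Theorem~\ref{fano} gives $\tilde\Gamma\le\E[H(u)+\gamma_k\chi]\le\log k$. This is the value at the collapsed configuration.

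For sharpness, take $Z=\phi$ under $P_n$, so that $\Lambda\le(1+\delta_n)\lambda_n$. If $a\lambda_n\to b\in(\gamma_k,\infty)$, the uniform state with $k$ labels is not optimal. The proof of \eqref{lower} then shows that $\sup\tilde\Gamma_n>\log k$ for large $n$.
\end{proof}

\section{Discussion}\label{sec:discussion}
For narrow kernels, the minimizers of the power mean objectives are governed by the height of the density. Lowering the power moves centroids to the mode one at a time, and the only phase with two large clusters separates high density from low density. The mode isolation described by \citet{marin} is the last stage of this process, and it is already complete at a finite value of $b$.

These results concern global minimizers, with $k$ and $p$ fixed and the bandwidth tending to zero. They are compatible with the fixed-kernel consistency theorem of \citet{paul}, and they do not describe the wide bandwidths used in that paper's single-kernel benchmarks.

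Several questions remain. The majorization-minimization iterates can stay in a local minimum, and their trajectory is not determined here. We have no closed form for $\gamma_1$. At $b=\frac12$ and $b=\gamma_1$ we bound the number of large clusters, but do not resolve the critical windows. Finally, it would be useful to know what replaces the thresholds $\gamma_r$ for the density-equalizing kernels proposed by \citet{marin}.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs from Sections 1 and 2}\label{app:a}
\subsection{Lemma \ref{lem:g}}
\begin{proof}
Let $y=y_c\le\frac12$. Substituting $\ell(y)=c$ gives
\[
g(c)=-\log(1-y)-cy^2\le y+y^2-2y^2=y(1-y).
\]
Since $g'(c)=-y(1-y)$, we have $(e^cg)'\le0$. The first exponential bound follows from $g(2)=\log2-\frac12$. For the second, take $y=1/20$, which gives $c=3.2715\ldots$ and $e^cg(c)=1.136\ldots$.
\end{proof}

\subsection{Lemma \ref{lem:ks}}
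\begin{proof}
Maximize $\E_\pi e^z$ subject to $\E_\pi z=0$ and a fixed positive variance. By Lagrange multipliers, $e^{z_j}$ is an affine function of $z_j$ at a maximizer. So $z$ takes two values, each with probability in $[t,1-t]$. The Kearns--Saul inequality and the monotonicity of $\beta$ give the first claim. For the second, take $z_j=2\beta(t)(u_j/\pi_j-1)$ in the variational inequality
\begin{equation}\label{dv}
\sum_ju_j\log(u_j/\pi_j)\ge\E_uz-\log\E_\pi e^z
\end{equation}
and apply the first claim.
\end{proof}

\subsection{Lemma \ref{lem:soft}}
\begin{proof}
Fix a data point, and put $y=\min_jD_j\in[0,2]$ and $t_j=a(D_j-y)$. We must compare
\[
A=a(M_s-y)\qquad\text{and}\qquad B=-\log\frac1k\sum_je^{-t_j}.
\]
Both are bounded in terms of $k$, which settles the case $y<\frac12$. Otherwise,
\[
A=ay(e^{L/a}-1)=yL+O_k(1/a),\qquad L=-\log\frac1k\sum_j\Big(1+\frac{t_j}{ay}\Big)^{-a}\in[0,\log k].
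\]
For $z\ge0$ we have $|e^{-z/y}-e^{-z}|\le|y-1|$ and
\[
0\le(1+z/a)^{-a}-e^{-z}\le(1+z/2)^{-2}\frac{z^2}{2a}\le\frac2a .
\]
The sums defining $L$ and $B$ are at least one, so $|L-B|\le k(|y-1|+2/a)$. Averaging over the sample finishes the proof.
\end{proof}

\section{Proofs from Section 3}\label{app:b}
\subsection{Removing a label}
\begin{lem}\label{reduce}
Let $\frac12\le b<\infty$. For every state with at least three labels, there is a state with fewer labels, the same law of $Q$, and strictly larger value.
\end{lem}
\begin{proof}
\textbf{Case 1: all masses are at most $\frac12$.}
Put $\sd(x)=\sqrt{x(1-x)}$ and $S(u)=\sum_j\sd(u_j)$. Suppose that a probability vector $u$ has at least three positive entries. We claim that merging the two smallest lowers $H$ by strictly less than half the amount by which it lowers $S^2$.

Write these entries as $wy$ and $w(1-y)$, so that $w\le\frac23$. Set
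\[
\zeta=2\sqrt{y(1-y)},\qquad A=\sd(wy)+\sd(w(1-y)),\qquad A_0=\sd(w).
\]
By concavity, $A_0\le A\le2\sd(w/2)\le2A_0$. By subadditivity, the other entries contribute some $R\ge\sd(1-w)=A_0$ to $S$. Hence $S^2$ drops by
\[
(A-A_0)(A+A_0+2R)\ge\tfrac53(A^2-A_0^2).
\]
The Cauchy--Schwarz inequality gives $(1-w/2)\sqrt{1-w+w^2\zeta^2/4}\ge1-w+w^2\zeta/4$. Therefore
\[
\frac{A^2-A_0^2}w=\frac{w\zeta^2}2+\zeta\sqrt{1-w+\frac{w^2\zeta^2}4}
\ge\frac{(2-2w)\zeta+w\zeta^2}{2-w}\ge\frac{\zeta+\zeta^2}2 .
\]
So half the drop in $S^2$ is at least $\frac5{12}w(\zeta+\zeta^2)$. The drop in $H$ is $wh(y)$. Use $h(y)\le c\zeta^2/4+g(c)$ with $c=2+2\log(1/\zeta)$, then Lemma~\ref{lem:g}, and then $\log x\le\frac23x-1+\log\frac32$. This yields
\[
h(y)\le\zeta^2\Big(\log2+\frac12\log\frac1\zeta\Big)\le\frac\zeta3+0.396\,\zeta^2<\frac5{12}(\zeta+\zeta^2),
\]
which proves the claim.

Now fix a realization of $U$. By Cauchy--Schwarz, $S(U)^2\le d$. This is strict if $U$ has exactly two positive entries, since the masses of those two labels sum to less than one. Merging until at most two entries remain, we find $y\le\frac12$ with
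\[
4y(1-y)\le d,\qquad H(U)-d/2\le h(y)-2y(1-y).
\]
The second inequality is strict unless $U$ is a vertex of the simplex. Its right side increases on $[0,\frac12]$, so we may increase $y$ until $4y(1-y)=\delta:=\min(d,1)$. As $b\ge\frac12$, this gives $H(U)-bd\le h(y)-b\delta$.

Since all masses are at most $\frac12$, we have $d+\chi\ge1$, and so $\chi\ge1-\delta$. Thus
\[
H(U)-b\{d+(1-Q)\chi\}\le h(y)-bQ\delta-b(1-Q)\le g(4bQ)-b(1-Q).
\]
The first inequality is strict away from vertices. The second is strict at vertices, where $y=0$. The expectation of the right side is the value of the two-label state whose first coordinate is $y_{4bQ}$ or $1-y_{4bQ}$ according to an independent fair coin. This settles Case 1.

\medskip\noindent\textbf{Case 2: some mass, say $\pi_3$, exceeds $\frac12$.}
We merge labels $1$ and $2$, and then redistribute membership between the merged label and label $3$. Assume $\pi_1\le\pi_2$, and put
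\[
W=U_1+U_2,\quad Y=\frac{U_1}W,\quad t=\E W<\frac12,\quad \alpha=\frac{\pi_1}t\le\frac12,\quad B=\frac bt>1,\quad c=\frac B{\alpha(1-\alpha)}.
\]
Ratios with zero denominator are set to zero. Let $\bar U$ be the merged vector. Merging lowers $H$ by $Wh(Y)$ and lowers $\chi$ by $W^2(Y-\alpha)^2/(t\alpha(1-\alpha))$. Moreover,
\begin{equation}\label{affine}
Y(1-Y)+(Y-\alpha)^2=(1-2\alpha)Y+\alpha^2\ge\alpha^2,
\end{equation}
and $W$ times the left side has mean $t\alpha(1-\alpha)$. It follows from \eqref{J} that
\begin{equation}\label{loss}
J_b(Q,U)-J_b(Q,\bar U)=\E[W\,L(1-QW)],\qquad L(\epsilon):=h(Y)-c\{Y(1-Y)+\epsilon(Y-\alpha)^2\}.
\end{equation}
The function $L$ is affine and nonincreasing.

For the redistribution, note that bounded variables $Z\ge0$ and $F$, with $\E Z>0$, satisfy
\begin{equation}\label{minor}
\frac{\E[QZ^2]}{\E Z}-\E\big[Z(2QF-\E[QF^2])\big]=\E Z\cdot\E\Big[Q\Big(\frac Z{\E Z}-F\Big)^2\Big]\ge0 .
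\end{equation}
Let $\psi$ and $\psi_3$ denote $b(2QF-\E[QF^2])$ for $F=W/t$ and $F=U_3/\pi_3$, respectively. Then $\psi\le2B$ and $\psi_3\ge-b/\pi_3\ge-B$. Put
\[
T=W+U_3,\qquad \epsilon=\frac{U_3}T\le1-QW,\qquad \eta=\frac1{1+e^{\psi-\psi_3}}\ge\frac1{1+e^{3B}}\ge0.95\,e^{-3B}.
\]
Obtain $U'$ from $\bar U$ by replacing $(W,U_3)$ with $(T(1-\eta),T\eta)$. Apply \eqref{minor} to these two labels, noting that it is an equality before the replacement. This gives
\begin{equation}\label{gain}
J_b(Q,U')-J_b(Q,\bar U)\ge\E\big[T\{h(\eta)-h(\epsilon)+(\eta-\epsilon)(\psi_3-\psi)\}\big]=\E[T\kl(\epsilon,\eta)],
\end{equation}
where $\kl$ is the binary relative entropy. Since $T\ge W$, comparing \eqref{loss} with \eqref{gain} shows that it suffices to prove $L(\epsilon)<\kl(\epsilon,\eta)$.

Let $\epsilon_1=\frac23e^{-3B}<\frac1{30}$. By \eqref{dv} with $z=(-\log2,0)$, we have $\kl(\epsilon,\eta)\ge\eta/2-\epsilon\log2$. As $0.475>\frac23\log2$, it follows that
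\[
\kl(\epsilon,\eta)\ge(\epsilon_1-\epsilon)_+\log2 .
\]
We therefore need only check that $L(0)<\epsilon_1\log2$ and $L(\epsilon_1)<0$. The first holds by Lemma~\ref{lem:g}:
\[
L(0)\le g(4B)\le1.14\,e^{-4B}<0.42\,e^{-3B}<\epsilon_1\log2 .
\]
For the second, write $(1-\alpha)/\alpha=e^x$. Then $c=B(2+e^x+e^{-x})\ge B(4+x^2)$ and $c\alpha^2=Be^{-x}\ge e^{-x}$. By \eqref{affine},
\[
L(\epsilon_1)\le g(c(1-\epsilon_1))-c\alpha^2\epsilon_1\le1.14\exp\{-\tfrac{29}{30}B(4+x^2)\}-\tfrac23\exp\{-3B-x\}.
\]
This is negative, because
\[
B\{\tfrac{29}{30}(4+x^2)-3\}-x\ge\tfrac{13}{15}+\tfrac{29}{30}x^2-x\ge\tfrac{13}{15}-\tfrac{15}{58}>0.6>\log1.71 .\qedhere
\]
\end{proof}

\subsection{Theorem \ref{fano}}
\begin{proof}
Replacing $Q$ by $1$ cannot lower the value, so assume $J_b=\E[H(U)-bd]$. Constant uniform vectors attain $\Phi(b)$ for $b\le\frac12$. For $b\ge\frac12$, it is attained by two labels with $U_1$ equally likely to be $y_{4b}$ or $1-y_{4b}$.

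We prove the bound for all $b$ at once, by induction on the number $r$ of labels. It is clear for $r=1$. For $r=2$ we have $d\ge4U_1(1-U_1)$, so $J_b\le g(4b)\le\Phi(b)$. Let $r\ge3$. Lemma~\ref{reduce} and the induction hypothesis cover $b\ge\frac12$. Since $J_b$ is affine in $b$ and $\Phi$ is piecewise affine on $(0,\frac12]$, it remains to treat the breakpoints $b=\log\frac j{j-1}$ with $j\ge3$. Let $t=\pi_r$ be the smallest mass.

\emph{Suppose $b\le\beta(t)$.} Lemma~\ref{lem:ks} gives $\E H(U)\le H(\pi)-\beta(t)\E\chi$. Hence
\[
J_b\le H(\pi)-b(r-1)-(\beta(t)-b)\E\chi\le\Phi(b).
\]
Equality requires $\pi$ to be uniform and $r\in\{j-1,j\}$. In that case $\beta(t)>b$ by \eqref{potts}, so equality also requires $\chi=0$ almost surely. Thus $U$ is uniform.

\emph{Suppose $b>\beta(t)$.} We show that $J_b<\Phi(b)$. Since $\beta(\frac14)=\frac38\log3>\log\frac32$, we have $t<\frac14$. Also $c:=b/(t(1-t))>\ell(t)$, so $g(c)\le y_c<t$.

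Let $Y=U_r$. Consider the state $U_i'=U_i/(1-Y)$, $i<r$, under the probability measure with density $(1-Y)/(1-t)$, and mark its quantities with primes. Its masses are $\pi_i'=\pi_i/(1-t)$. The chain rule gives $\E H(U)=\E h(Y)+(1-t)\E'H(U')$. Since $1-U_i=(1-U_i')+YU_i'$,
\[
d=\frac{Y(1-Y)}t+\frac{1-Y}{1-t}\{d'+Y(1+\chi')\}\ge\frac{Y(1-Y)}{t(1-t)}+\frac{1-Y}{1-t}\,d' .
\]
By the induction hypothesis,
\begin{equation}\label{peel}
J_b\le g(c)+(1-t)\,\Phi\Big(\frac b{1-t}\Big).
\end{equation}

If $j\ge4$, then $b/(1-t)<\frac43\log\frac43<\log\frac32$. The maximum defining $\Phi(b/(1-t))$ is therefore attained at an integer at least $3$. So the last term of \eqref{peel} is at most $\Phi(b)-t\log3$, and $J_b<\Phi(b)$.

If $j=3$, then $\Phi(b)=\log\frac43$. Put $c_0=16b/3=2.16248\ldots$, which is the value of $c$ at $t=\frac14$. The function $t\mapsto e^{-c}/t$ increases on $(0,\frac14]$, because $b(1-2t)>0.2>t(1-t)^2$ there. With Lemma~\ref{lem:g}, this gives $g(c)\le4t\,g(c_0)$. The last term of \eqref{peel} equals $\max_y\{(1-t)h(y)-4by(1-y)\}$, which is convex in $t$. Interpolating between $t=0$ and $t=\frac14$ bounds it by $(1-4t)\Phi(b)+3t\,g(c_0)$. Thus
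\[
J_b\le\Phi(b)+t\{7g(c_0)-4\log\tfrac43\}.
\]
Finally, $7g(c_0)\le7(\log2-\frac12)e^{2-c_0}=1.1492\ldots$, whereas $4\log\frac43=1.1507\ldots$.
\end{proof}

\subsection{Theorem \ref{states}}
\begin{proof}
For a state with two labels, write $U=(Y,1-Y)$ with $t=\E Y\le\frac12$. Then
\[
\mathcal D=\frac{\E[Y(1-Y)+(1-Q)(Y-t)^2]}{t(1-t)}\ge t\,\E(1-Q)>0,
\]
where we used \eqref{affine} with $\alpha=t$. Lemma~\ref{lem:g} with $c=\ell(t)$ gives $h(Y)\le\ell(t)Y(1-Y)+t$. Hence
\[
\E h(Y)\le\beta(t)\mathcal D+t\le\Big(\frac12+\frac1{\E(1-Q)}\Big)\mathcal D .
\]
This is the upper bound on $\gamma_1$. The state $Y\equiv\frac12$ gives the lower bound.

\emph{Part (a).} Choose $r$ with $b\in I=[\gamma_{r+1},\gamma_r]$. Every admissible state satisfies $J_{b'}\le\log r-b'(r-1)$ for all $b'\in I$. For $r<k$ this is Theorem~\ref{fano}. For $r=k$ it follows by interpolation from Theorem~\ref{fano} at $\gamma_k$ and the bound $J_0\le\log k$. The uniform state with $r$ labels attains this value.

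Conversely, consider an optimal state. Its value is at least $\log2-b>0$, so it has at least two labels. If it has two, then $J_b\le g(4b)=\log2-b$, and equality forces $Y\equiv\frac12$. Suppose it has at least three. Either $b$ is an endpoint of $I$, or the two affine functions of $b'$ above touch at an interior point and so agree on all of $I$. In both cases $J_{b'}=\Phi(b')$ at some $b'=\log\frac j{j-1}$ with $j\ge3$, and Theorem~\ref{fano} shows that $U$ is uniform. Comparing the values of uniform states proves (a).

\emph{Part (b).} For finite $b$, Lemma~\ref{reduce} excludes three or more labels. By the definition of $\gamma_1$, some two-label state has positive value if $b<\gamma_1$, and all have negative value if $b>\gamma_1$. A one-label state has value zero.

For $b=\infty$, optimality means $\mathcal D=0$. Then $d=0$, so $U$ is always a vertex. With two or more labels this makes $\chi>0$, and so $Q=1$ almost surely, which is false.

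\emph{Part (c).} Let $\frac12<b<\gamma_1$ and take an optimal state. We do not use A3 until the last two paragraphs. Put
\[
F_1=\frac Yt,\quad F_2=\frac{1-Y}{1-t},\quad N=\E[Q(F_1^2-F_2^2)],\quad
\Psi(y)=h(y)+b\Big\{\frac{Qy^2}t+\frac{Q(1-y)^2}{1-t}-Ny\Big\}.
\]
Replace $Y$ by any other $[0,1]$-valued variable $Z$ on an independent event of probability $\epsilon$. The derivative of the value at $\epsilon=0$ is $\E[\Psi(Z)-\Psi(Y)]$, so $Y$ maximizes $\Psi$ almost surely. In particular $0<Y<1$ and $\Psi'(Y)=0$, that is,
\[
\log\frac Y{1-Y}=b\{2Q(F_1-F_2)-N\}.
\]
Multiplying by $F_1$ or $F_2$ and taking expectations gives
\[
\E\Big[F_1\log\frac Y{1-Y}\Big]=\E\Big[F_2\log\frac{1-Y}Y\Big]=b\,\E[Q(F_1-F_2)^2]\ge0 .
\]
We cannot have $Y\equiv\frac12$, since then $\Psi''(\frac12)=8bQ-4$ would be positive with positive probability. Hence both $\{Y>\frac12\}$ and $\{Y<\frac12\}$ have positive probability.

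Let $\Delta=1/t-1/(1-t)$. Then
\[
\Psi(y)-\Psi(1-y)=b(2y-1)(Q\Delta-N),\qquad \Psi'(\tfrac12)=b(Q\Delta-N).
\]
So $\sign(Y-\frac12)=\sign(Q\Delta-N)$ wherever $Q\Delta\ne N$. If $t<\frac12$, then A3 gives (c) with $\tau=N/\Delta$.

It remains to exclude $t=\frac12$. In any such optimal state $\Delta=0$, so $N=0$, as otherwise $Y-\frac12$ would have a constant strict sign. Maximizing $\Psi$ then gives $|2Y-1|=m(Q):=1-2y_{4bQ}$, which is positive with positive probability. By A3 and the intermediate value theorem, there is a $\tau$ with $\E[m(Q)\sign(Q-\tau)]=0$. Define $Y'$ by $2Y'-1=m(Q)\sign(Q-\tau)$. This state has masses $\frac12$ and the same value, so it is optimal too. But its constant $N$ equals $4\E[Q(2Y'-1)]=4\E[m(Q)|Q-\tau|]>0$, a contradiction.
\end{proof}

\end{document}
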